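# FINITE IDENTIFICATION OF THE EXACT ACTIVE SET WITHOUT STRICT COMPLEMENTARITY: A TRUST REGION ALGORITHM FOR DEFINABLE PROBLEMS AND A LOWER BOUND FOR $C^r$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould, and Toint showed that, under strict complementarity, trust region iterates eventually have the same active bounds as their limit points. We ask whether an efficient algorithm can have this property with no nondegeneracy assumption. Such an algorithm is given for problems with a compact feasible set, a Lipschitz gradient, and data definable in an o-minimal structure. These include all analytic objectives on a bounded box. No second order condition is used, and critical points need not be isolated. The algorithm finds an $\varepsilon$-critical iterate in $O(\varepsilon^{-2})$ evaluations, and its number of active set changes is bounded uniformly over bounded definable families of problems. It also identifies supports and ranks, provided that projections and proximal steps on the corresponding faces can be computed. Definability cannot be replaced by finite smoothness. For $r\ge2$ and $n\ge3$, any method, even a randomized one, that identifies the active bounds for every function in the unit ball of $C^r$ on an $n$-dimensional box has complexity exponent at least $(n-1)/(r-1)$. This exponent is attained whenever it is at least two.

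**Key words.** trust regions, active set identification, degeneracy, o-minimal structures, evaluation complexity

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30, 90C60

Let $I(x)$ denote the set of constraints active at $x$. We say that a sequence $\{x_k\}$ *identifies the active set* if each of its limit points $x_*$ is critical and satisfies

$$I(x_k)=I(x_*)\quad\text{for all sufficiently large }k. \tag{1}$$

Theorem 14 of Conn, Gould, and Toint [6], whose proof was corrected in [7], establishes (1) for a class of trust region algorithms with simple bounds. Its value is that it reduces the asymptotic analysis to that of an unconstrained method. It assumes, however, that every limit point is strictly complementary, which cannot be checked in advance. This paper determines what it costs to remove that assumption.

Section 1 describes the difficulty and earlier work. Section 2 states an algorithm with the usual $O(\varepsilon^{-2})$ complexity. Section 3 proves that it identifies the active set of compact definable problems, and §4 draws two consequences. Section 5 shows that, for general $C^r$ functions of sufficiently many variables, identification has the same complexity exponent as an exhaustive search of the boundary.

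## 1. The difficulty.

Consider $f(x)=x^2+x^3$ on $[0,1]$. The solution is $x_*=0$, and its multiplier vanishes. The exact quadratic model at $x>0$ is minimized at $3x^2/(2+6x)>0$. Newton's method with a trust region therefore never reaches the bound, although $f$ is a strongly convex polynomial. A similar example for gradient projection appears in [14]. The general identification theorems of Burke and Moré [4] and of Hare and Lewis [17] accordingly assume nondegeneracy, and an unconditional result requires a different algorithm.

Three kinds of results are known for degenerate problems.

The first kind weakens (1). Lescrenier [19], Burke and Moré [5], and Lin and Moré [20] identify the constraints with nonzero multipliers. Fadili, Malick, and Peyré [13] confine the structure of proximal iterates between two strata.

The second kind estimates $I(x_*)$ by comparing constraint values with a threshold. Facchinei, Fischer, and Kanzow [12] construct thresholds that are correct near an isolated solution, under analyticity or under regularity conditions; see also [22] and, for noisy data, [9]. A correct estimate does not by itself give (1). When solutions are not isolated, an iteration restricted to the estimated face may approach a point that is not critical. It must then leave the face, and this could happen infinitely often.

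The third kind limits the number of such departures. For convex quadratics, Friedlander and Martínez [15] and Dostál [10] leave a face when the resulting decrease prevents a return to it. Hager and Zhang [16] show that their method eventually stops restarting under a strong second order sufficiency condition.

We know of no earlier algorithm that is proved to satisfy (1) for all polynomial objectives on a box. Our rule for leaving a face descends from [15] and [10], with convexity replaced by Kurdyka's argument [18] for definable functions. Moving variables onto their bounds is also a familiar device; see, for instance, [8]. We do this without a distance threshold, by accepting any such move that keeps the objective below a ceiling.

## 2. The problem and the algorithm.

Our arguments do not use the geometry of a box, so we consider

$$\min_{x\in X}\ F(x)=f(x)+h(x), \tag{2}$$

together with closed sets $C_1,\dots,C_m\subseteq\mathbb R^n$. The active set at $x$, and the *face* associated with $I\subseteq\{1,\dots,m\}$, are

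$$I(x)=\{i\mid x\in C_i\},\qquad X_I=\{x\in X\mid I\subseteq I(x)\}.$$

Thus $X_\emptyset=X$. For simple bounds, $h=0$, $X$ is a box, and the $C_i$ are its $2n$ bounding hyperplanes. If the $C_i$ are the coordinate hyperplanes, $I(x)$ records the support of $x$. If $C_i$ is the set of matrices of rank less than $i$, it records the rank.

**(AS.1)** The set $X$ is nonempty and compact, and $h$ is continuous on $X$. The function $f$ is continuously differentiable near the convex hull of $X$, and $\nabla f$ has Lipschitz constant $L>0$ on this hull.

We let $R$ and $D$ be upper bounds on $\max_X\|x\|$ and $\max_XF-\min_XF$, respectively. For $x\in X_I$ and $\alpha>0$, define

$$P_I(x,\alpha)=\operatorname*{argmin}_{u\in X_I}\Big\{\nabla f(x)^T(u-x)+h(u)+\frac{\|u-x\|^2}{2\alpha}\Big\}. \tag{3}$$

For simple bounds this is the projected gradient path in the face. Fix $\nu\in(0,1/(2L)]$ and put

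$$\delta_I(x)=\min_{u\in P_I(x,\nu)}[F(x)-F(u)],\qquad \chi(x)=\frac1\nu\operatorname{dist}(x,P_\emptyset(x,\nu)).$$

Comparing $u$ with $x$ in (3), and using (AS.1), we find that

$$F(x)-F(u)\ge\frac{\|u-x\|^2}{4\nu}\quad\text{for }u\in P_I(x,\nu),\qquad\text{and hence}\quad \delta_\emptyset(x)\ge\frac\nu4\chi(x)^2. \tag{4}$$

We call $x$ *critical* if $\chi(x)=0$. This implies first order stationarity for (2), and is equivalent to it when $X$ and $h$ are convex. The graph of $P_I(\cdot,\nu)$ is compact, so $\chi$ is lower semicontinuous.

The algorithm calls a *descent procedure*, of which we require only a fraction of the Cauchy decrease.

**(AS.2)** There is a $\kappa\in(0,1]$ such that, given $I$ and $x\in X_I$, the procedure returns a point $y\in X_I$ with $F(x)-F(y)\ge\kappa\delta_I(x)$.

The constants $L$, $\nu$, and $\kappa$ need not be known.

**Algorithm A.**

*Step* 0. Choose $z_0\in X$. Set $U=F(z_0)+\frac12$, $\bar e=1$, $j=t=1$, and $k=0$.

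*Step* 1. Apply the descent procedure to $z_k$ in the face $X_{I(z_k)}$. Call the result $x_k$, and set $d_k=F(z_k)-F(x_k)$.

*Step* 2. Apply the descent procedure to $x_k$ in $X$. Call the result $y_k$, and set $e_k=F(x_k)-F(y_k)$ and $\rho_k=\min[e_k,\bar e]$. If $\rho_k>0$ and

$$t\rho_k\ge j^{-3/2}\quad\text{or}\quad \rho_k^2\ge j^{-3/2}d_k, \tag{5}$$

perform a *release*: set $z_{k+1}=y_k$, $U=F(x_k)-\frac12e_k$, and $\bar e=e_k$, and go to Step 4.

*Step* 3. Let $w_k$ be a point nearest to $x_k$ in the compact set

$$\{w\in X\mid I(w)\supsetneq I(x_k)\}. \tag{6}$$

If this set is nonempty and $F(w_k)<U$, perform an *activation*: set $z_{k+1}=w_k$. Otherwise set $z_{k+1}=x_k$.

*Step* 4. After a release or an activation, increase $j$ by one and set $t=1$. Otherwise increase $t$ by one. Increase $k$ by one and go to Step 1.

For simple bounds, $w_k$ is obtained by moving the free variable closest to a bound onto that bound. In the matrix example, with $h=0$ and $X$ the positive semidefinite matrices of trace at most one, both (3) and $w_k$ are obtained from an eigenvalue decomposition.

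We write $U_k$, $j_k$, and $t_k$ for the values at the start of iteration $k$. The iterations that share a value of $j$ form a *cycle*, and $t_k$ is the position of iteration $k$ in its cycle. An activation may increase $F$, but induction shows that

$$F(x_k)\le F(z_k)<U_k. \tag{7}$$

The ceiling $U$ changes only at a release, where it falls by more than $\frac12e_k$. Between releases the active set can only grow.

Here is a trust region descent procedure. As in [2], its radius is tied to the length of the Cauchy step. Fix $\Gamma\ge1$ and $\beta\ge0$. Given $x\in X_I$, choose any symmetric matrix $B$ with $\|B\|\le\beta$, and define the model

$$\Phi(y)=f(x)+\nabla f(x)^T(y-x)+\tfrac12(y-x)^TB(y-x)+h(y).$$

For $\alpha=1,\frac12,\frac14,\dots$, compute a Cauchy point $u_\alpha\in P_I(x,\alpha)$ and the number

$$\ell_\alpha=h(x)-h(u_\alpha)-\nabla f(x)^T(u_\alpha-x).$$

Choose any $y\in X_I$ with $\|y-x\|\le\Gamma\|u_\alpha-x\|$ and $\Phi(y)\le\Phi(u_\alpha)$. Return the first such $y$ for which $F(x)-F(y)\ge\frac12\ell_\alpha$.

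**LEMMA 1.** *Assume* (AS.1). *Let $\bar\alpha=1/(2(L+2\beta)\Gamma^2)$ and $\nu=\frac12\min[1,\bar\alpha]$. Then the trust region procedure stops after at most $1+\log_2(1/\nu)$ trials and satisfies* (AS.2) *with $\kappa=\frac13$.*

*Proof.* By (3), $\|u_\alpha-x\|^2\le2\alpha\ell_\alpha$. Therefore

$$F(y)\le\Phi(u_\alpha)+\tfrac12(L+\beta)\Gamma^2\|u_\alpha-x\|^2\le F(x)-[1-\alpha(L+2\beta)\Gamma^2]\ell_\alpha .$$

The trial is accepted if $\alpha\le\bar\alpha$, so the final $\alpha$ exceeds $\nu$.

Now take any $u_\nu\in P_I(x,\nu)$ and define $\ell_\nu$ as above. Compare $u_\alpha$ and $u_\nu$ in each of the two problems (3), multiply the resulting inequalities by $\alpha$ and $\nu$, and add. This gives $(\alpha-\nu)(\ell_\alpha-\ell_\nu)\ge0$. Hence

$$\delta_I(x)\le F(x)-F(u_\nu)\le(1+L\nu)\ell_\nu\le\tfrac32\ell_\alpha\le3[F(x)-F(y)].\qquad\square$$

Delaying releases and accepting increases of $F$ do not worsen the order of the usual complexity bound.

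**THEOREM 2.** *Assume* (AS.1) *and* (AS.2), *and let $\varepsilon>0$. Then Algorithm* A *produces an iterate with $\chi(x_k)\le\varepsilon$ for some*

$$k\le(2D+4)\max\Big[1,\frac4{\kappa\nu\varepsilon^2}\Big].$$

*Proof.* Let $e=\min[1,\kappa\nu\varepsilon^2/4]$, and suppose that $\chi(x_k)>\varepsilon$ for all $k<N$. By (4) and (AS.2), $e_k\ge e$, and so $\rho_k\ge e$, for these $k$. Each release lowers the ceiling by more than $e/2$. By (7) there are at most $(2D+1)/e$ releases.

At every other iteration (5) fails, so $t_k<j_k^{-3/2}/e$. The pairs $(j_k,t_k)$ are distinct, so there are at most $\sum_{j\ge1} j^{-3/2}/e\le3/e$ such iterations. Thus $N\le(2D+4)/e$. $\square$

With the trust region procedure, each iteration makes a bounded number of evaluations of $F$ and $\nabla f$. The total is then $O(\varepsilon^{-2})$, with no explicit dependence on $n$ or $m$.

## 3. Identification for definable problems.

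An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and the functions whose graphs are members, are called *definable*. One such structure contains the exponential function and all analytic functions restricted to compact boxes. We use three standard facts; see [11].

(a) A set described by a first order formula in definable sets and functions is definable.

(b) From a definable family of nonempty sets, a point of each set can be selected by a definable function of the parameter.

(c) If $g:V\to\mathbb R$ is definable and $V\subseteq\mathbb R$, there is a finite set $E$ such that each component of $\mathbb R\setminus E$ either misses $V$, or lies in $V$ and is an interval on which $g$ is $C^1$ and monotone. If $g$ ranges over a definable family, the size of $E$ can be bounded uniformly.

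**(AS.3)** The data $f,h,X,C_1,\dots,C_m$ are definable in one o-minimal structure.

By a *bounded definable family* we mean a family of problems whose data depend definably on a parameter, and which satisfy (AS.1) with common values of $n,m,L,R$, and $D$. An example is given by the polynomials of a fixed degree, with coefficients in $[-1,1]$, on the unit cube.

**THEOREM 3.** *Assume* (AS.1)–(AS.3). *Then Algorithm* A *performs finitely many releases and activations, every limit point $x_*$ of $\{x_k\}$ is critical, and*

$$I(x_k)=I(x_*)$$

*for all sufficiently large $k$. Moreover, for a bounded definable family, the number of indices $k$ with $I(x_{k+1})\ne I(x_k)$ is bounded by a constant that depends only on the family, on $\kappa$, and on $\nu$.*

This constant does not depend on the starting point, on the sizes of the multipliers, or on the distances to the inactive constraints.

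The proof uses the least decrease available at a given level of the objective. For $v\in F(X)$, define

$$\psi(v)=\min\big\{\sqrt{\delta_I(x)}\ \big|\ I\subseteq\{1,\dots,m\},\ x\in X_I,\ F(x)=v\big\}.$$

The minimum is attained by compactness, and $0\le\psi\le\sqrt D$. The next lemma adapts the talweg argument of [18] (see also [3]) to this function.

**LEMMA 4.** *Assume* (AS.1) *and* (AS.3). *There are constants $K$ and $\Lambda$, and a set $E$ of at most $K$ real numbers, with the following properties. Each component of $\mathbb R\setminus E$ that meets $F(X)$ lies in $F(X)$, and $\psi$ is positive, $C^1$, and monotone on it. The measure*

$$d\lambda=\Big(\frac1{\psi(v)}+|\psi'(v)|\Big)dv$$

*on $F(X)\setminus E$ has total mass at most $\Lambda$. For fixed $\nu$, the constants can be chosen uniformly over a bounded definable family.*

*Proof.* By (a) and (b), we can select $I(v)$, $x(v)\in X_{I(v)}$, and $u(v)\in P_{I(v)}(x(v),\nu)$, definably in $v$ and in the parameter of the family, so that

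$$F(x(v))=v,\qquad F(u(v))=v-\psi(v)^2. \tag{8}$$

Apply (c) to $\psi$, to the coordinates of $u$, and to $I(v)$ coded as an integer. We obtain a set $E$ of uniformly bounded size $K$. On each component of $\mathbb R\setminus E$ contained in $F(X)$, the set $I(v)$ is constant, and $\psi$ and the coordinates of $u$ are $C^1$ and monotone. By (8), $h\circ u$ is also $C^1$ there.

Fix $v$ in such a component and write $x=x(v)$. By (3), the function

$$s\mapsto\nabla f(x)^Tu(s)+h(u(s))+\frac{\|u(s)-x\|^2}{2\nu}$$

is minimized over the component at $s=v$. Its derivative vanishes there, which gives

$$(F\circ u)'(v)=\Big[\nabla f(u(v))-\nabla f(x)-\frac{u(v)-x}{\nu}\Big]^Tu'(v).$$

By (4) and (8), $\|u(v)-x\|\le2\sqrt\nu\,\psi(v)$. The bracket therefore has norm at most $3\psi(v)/\sqrt\nu$. On the other hand, (8) gives $(F\circ u)'=1-2\psi\psi'$. Hence

$$1\le\psi(v)\Big[\frac3{\sqrt\nu}\|u'(v)\|+2|\psi'(v)|\Big].$$

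It follows that $\psi(v)>0$, and that the density of $\lambda$ is at most $3\|u'\|/\sqrt\nu+3|\psi'|$. By monotonicity, the integrals of $\|u'\|$ and $|\psi'|$ over the component are at most $2nR$ and $\sqrt D$. We may thus take $\Lambda=3K(2nR/\sqrt\nu+\sqrt D)$. $\square$

*Proof of Theorem* 3. We first show that, with boundedly many exceptions, each release uses up a definite amount of the measure $\lambda$.

Let the releases occur at iterations $k_1<k_2<\cdots$, and put

$$a_i=F(x_{k_i}),\qquad b_i=a_i-\tfrac12e_{k_i}.$$

Thus $b_i$ is the ceiling set by the $i$th release, and (7) gives

$$b_i<a_i<b_{i-1}<a_{i-1}\qquad(i\ge2). \tag{9}$$

Define $W_i=[b_i,a_{i-1}]$ for $i\ge2$. By (9), no number belongs to more than two of these intervals, so at most $2K$ of them meet $E$.

Consider an interval $W_i$ that does not meet $E$. It contains $a_i\in F(X)$, so $\psi$ is defined, positive, and monotone on all of $W_i$. Write $k=k_i$, $t=t_k$, and $j=j_k$. The cycle ended by this release consists of the iterations $l=k-t+1,\dots,k$. They all follow iteration $k_{i-1}$, and $z_{l+1}=x_l$ for $l<k$. The $t$ intervals

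$$J_l=[F(x_l),F(z_l)]$$

therefore lie in $[a_i,b_{i-1}]$ and have disjoint interiors.

Let $\psi_l=\psi(F(z_l))$. By (AS.2), the length of $J_l$ satisfies

$$d_l\ge\kappa\psi_l^2. \tag{10}$$

Let $\hat\psi_l\ge\psi_l$ be the maximum of $\psi$ on $J_l$. Since $\kappa\le1$,

$$\lambda(J_l)\ge\frac{d_l}{\hat\psi_l}+(\hat\psi_l-\psi_l)\ge\kappa\Big[\frac{\psi_l^2}{\hat\psi_l}+\hat\psi_l-\psi_l\Big]\ge\kappa\psi_l. \tag{11}$$

Put $\mu=\min_l\psi_l>0$. Because $\psi$ is monotone on $W_i$, it is at most $\mu$ on one of the two end intervals $[b_i,a_i]$ and $[b_{i-1},a_{i-1}]$. By the definition of $\rho_k$, both have length at least $\frac12\rho_k$. Together with (11), this yields

$$\lambda(W_i)\ge\frac{\rho_k}{2\mu}+\kappa t\mu. \tag{12}$$

If the first inequality of (5) holds, the right-hand side of (12) is at least $\sqrt{2\kappa t\rho_k}\ge\sqrt{2\kappa}\,j^{-3/4}$. If the second holds, then (10) gives $\mu\le\sqrt{d_k/\kappa}\le\rho_kj^{3/4}/\sqrt\kappa$, and the first term of (12) is at least $\frac12\sqrt\kappa\,j^{-3/4}$.

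Each activation strictly enlarges the active set. Hence at most $m$ activations occur without an intervening release, and $j\le(m+1)i$. In both cases we obtain

$$\lambda(W_i)\ge\tfrac12\sqrt\kappa\,[(m+1)i]^{-3/4}. \tag{13}$$

Now suppose that at least $N\ge4K+2$ releases occur. At least $N/2$ of the intervals $W_2,\dots,W_N$ then satisfy (13). Summing over them gives

$$\tfrac14N\sqrt\kappa\,[(m+1)N]^{-3/4}\le2\Lambda .$$

The total number of releases is therefore at most

$$N_*=\max\Big[4K+2,\ \frac{(8\Lambda)^4(m+1)^3}{\kappa^2}\Big].$$

Since the active set only grows between releases, there are at most $m(N_*+1)$ activations and at most $(m+1)(N_*+1)$ changes of $I(x_k)$. This proves the first and the last assertions.

It follows that the last cycle is infinite. In that cycle $z_{k+1}=x_k$, the quantities $U$, $j$, and $\bar e>0$ are constant, and $t_k\to\infty$. No release occurs, so $\rho_k<1/t_k$, and consequently $e_k\to0$. By (4) and (AS.2), $\chi(x_k)\to0$. Since $\chi$ is lower semicontinuous, every limit point is critical.

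Finally, let $I$ be the eventual value of $I(x_k)$, and let $x_*$ be a limit point. The face $X_I$ is closed, so $I\subseteq I(x_*)$. The values $F(x_k)$ are nonincreasing in the last cycle, so (7) gives

$$F(x_*)<U. \tag{14}$$

If $I(x_*)\ne I$, then $x_*$ belongs to the set (6) for all large $k$, and $\|w_k-x_k\|\le\|x_*-x_k\|$. Along a subsequence on which $x_k\to x_*$, we thus have $w_k\to x_*$. By (14) and the continuity of $F$, eventually $F(w_k)<U$ along this subsequence. Step 3 would then perform an activation, which is impossible in the last cycle. Hence $I(x_*)=I$. $\square$

## 4. Two consequences.

Like Theorem 14 of [6] and [7], Theorem 3 does not assume that the iterates converge. With the trust region procedure they do, by the familiar finite length argument [1].

**COROLLARY 5.** *Assume* (AS.1) *and* (AS.3), *and let Algorithm* A *use the trust region procedure. Then $\{x_k\}$ converges to a critical point $x_*$, and* (1) *holds.*

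*Proof.* By Lemma 1 and Theorem 3, only convergence remains to be shown. In the last cycle, $v_k=F(x_k)$ decreases to a limit $v_*$. The acceptance test and the bound $\|u_\alpha-x\|^2\le2\ell_\alpha$ give

$$\|x_{k+1}-x_k\|\le2\Gamma\sqrt{d_{k+1}}.$$

If some $v_k$ in this cycle equals $v_*$, the sequence is eventually constant. Otherwise $(v_*,v_k]$ avoids $E$ for large $k$. On this interval $\psi$ is positive and monotone, and $\psi(v_k)^2\le d_{k+1}/\kappa\to0$. Hence $\psi$ is nondecreasing there, and

$$\sqrt{d_{k+1}}\le\frac{d_{k+1}}{\sqrt\kappa\,\psi(v_k)}\le\frac{\lambda([v_{k+1},v_k])}{\sqrt\kappa}.$$

The right-hand side is summable. $\square$

The fast local rates of [19] and [20] use positive definiteness of the Hessian on the free and the degenerate variables together. Once (1) holds, the free variables suffice.

**COROLLARY 6.** *Consider simple bounds, under* (AS.1) *and* (AS.3). *Let Algorithm* A *use the trust region procedure, except that Step* 1 *takes the Newton point in the free variables whenever it exists, is feasible, and has a lower value of $f$. Suppose that $\nabla^2f$ is Lipschitz continuous near a limit point $x_*$, and that $\nabla^2f(x_*)$ is positive definite on the variables free at $x_*$. Then $x_k\to x_*$ Q-quadratically.*

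*Proof.* The modification preserves (AS.2). By Theorem 3, for large $k$ we have $z_{k+1}=x_k$, and $x_k$ lies in the relative interior of the face that contains $x_*$ in its relative interior. The gradient in the free variables vanishes at $x_*$.

Let $\epsilon=\|x_k-x_*\|$ be small. Both candidates for $x_{k+1}$ are within $O(\epsilon)$ of $x_*$. The Newton point is feasible and within $O(\epsilon^2)$ of $x_*$, so $f(x_{k+1})-f(x_*)=O(\epsilon^4)$. Quadratic growth on the face gives $\|x_{k+1}-x_*\|=O(\epsilon^2)$. Since $x_*$ is a limit point, induction completes the proof. $\square$

## 5. The cost of identification for smooth problems.

We now show that the need for an assumption such as (AS.3) is not peculiar to Algorithm A. Let $n\ge3$ and $r\ge2$ be integers. We consider simple bounds on the box

$$X=[-1,1]^{n-1}\times[0,1],\qquad x=(\xi,\eta).$$

The $C^r$ norm of a function is the largest absolute value of its partial derivatives of orders $0,\dots,r$. Let $\mathcal F_r$ be the unit ball of $C^r(X)$, and define $\chi$ with $\nu=1/(2n)$. On a box, other values of $\nu$ change $\chi$ by at most a constant factor.

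A *method* queries points $q_1,q_2,\dots\in X$ and receives all derivatives of $f$ of order at most $r$ at each of them. After the $k$th answer, it designates one of $q_1,\dots,q_k$ as its iterate $x_k$. Its decisions are measurable functions of the answers received and of a random seed.

Let $T_\varepsilon$ be the first $k$ with $\chi(x_k)\le\varepsilon$. The method has *exponent* $p>0$ if there is a constant $C$ such that

$$\mathbb E\,T_\varepsilon\le C\varepsilon^{-p}\quad\text{for all }f\in\mathcal F_r\text{ and }\varepsilon\in(0,1]. \tag{15}$$

Gradient projection has exponent two in every dimension. So does Algorithm A with the trust region procedure.

**THEOREM 7.** *Let $n\ge3$, $r\ge2$, and $p_*=(n-1)/(r-1)$.*

(i) *Suppose that a method has exponent $p<p_*$, and let $\omega\in(0,1)$. Then there is an $f\in\mathcal F_r$ with exactly one critical point $x_*$ such that, with probability at least $1-\omega$, $I(x_k)\ne I(x_*)$ for infinitely many $k$.*

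(ii) *There is a deterministic method of exponent $\max[2,p_*]$ whose iterates identify the active set for every $f\in\mathcal F_r$.*

In particular, no method of exponent two identifies the active set for all $f\in\mathcal F_2$ in four variables.

The proof of (i) hides small bumps, in the manner of Nemirovsky and Yudin [21]. This alone is not enough, because a descent path must lead to the only critical point and could reveal it. We therefore also use the fact that finitely many evaluations need not locate a stationary point in two or more dimensions; compare the results on equations in [23].

Call a function $\phi$ on $\mathbb R^{n-1}$ a *basin* if

$$\phi(\xi)=\theta(\|\Psi(\xi)\|),$$

where $\Psi$ is a $C^\infty$ diffeomorphism of $\mathbb R^{n-1}$, and $\theta$ is a $C^\infty$ function that is constant on some interval $[0,R_0]$, $R_0>0$, and has positive derivative on $(R_0,\infty)$. The compact set $Z=\{\xi\mid\|\Psi(\xi)\|\le R_0\}$ is the *floor* of the basin. It is exactly the set where $\nabla\phi=0$.

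**LEMMA 8.** *Let $n\ge3$, let $\phi$ be a basin with floor $Z$, and let $V$ be an open neighborhood of $Z$. Let $O_1,\dots,O_M$ be open sets that meet $\operatorname{int}Z$, let $\pi$ be a probability measure on $\mathbb R^{n-1}$, and let $\tau>0$. Then there is a basin $\tilde\phi$, with floor $\tilde Z\subset\operatorname{int}Z$, such that*

- *$\tilde\phi-\phi$ has compact support in $V$ and $C^r$ norm at most $\tau$;*
- *$\pi(\tilde Z)<\tau$, and $\operatorname{int}\tilde Z$ meets every $O_i$.*

*If $M=1$, we may also require that $\tilde Z\subset O_1$.*

*Proof.* Let $\Omega$ be the open ball of radius $R_0$ about the origin. Choose $M'>1/\tau$ disjoint closed balls $S_1,\dots,S_{M'}$ in $\Omega$, and distinct points $c_{il}\in\Psi(O_i)\cap\Omega$ for $i\le M$ and $l\le M'$. There is a diffeomorphism $\Xi$, equal to the identity outside a compact subset of $\Omega$, that takes each $c_{il}$ into $\operatorname{int}S_l$. Indeed, since $n-1\ge2$, the points can be moved one at a time along arcs that avoid the others.

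The sets $(\Xi\circ\Psi)^{-1}(S_l)$ are disjoint, so one of them has measure less than $\tau$. Call it $\tilde Z$. Its interior meets every $O_i$. If $M=1$, we replace this $S_l$ by a smaller ball about $\Xi(c_{1l})$, so that $\tilde Z\subset O_1$.

Composing $\Xi$ with a further diffeomorphism supported in $\Omega$ that translates $S_l$, we may assume that $S_l$ is centered at the origin, with radius $R_1<R_0$. Put $\tilde\Psi=\Xi\circ\Psi$. Since $\theta$ is constant on $[0,R_0]$, we still have $\phi=\theta(\|\tilde\Psi\|)$.

Choose $R_2>R_0$ with $\{\|\Psi\|\le R_2\}\subset V$. Let $\theta_1$ be a smooth function equal to $-1$ on $[0,R_1]$ and to $0$ on $[R_2,\infty)$, with positive derivative in between. For a sufficiently small $\tau'>0$, the function $\tilde\phi=(\theta+\tau'\theta_1)(\|\tilde\Psi\|)$ has the required properties. $\square$

*Proof of Theorem* 7(i). We construct $f$ by successive modifications of a smooth function

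$$G(\xi,\eta)+\phi(\xi), \tag{16}$$

in which $\phi$ is a basin. At the same time we simulate the method, answering each query with the function current at that moment. The modifications depend only on the probability laws of the queries, so the functions themselves are not random. We also discard some events concerning the seed. Write $\omega_s=2^{-s}\omega/3$.

The construction proceeds in stages $s=1,2,\dots$. During stage $s$ the function $G$ is fixed, and there are a number $\gamma_s>0$ and a smooth function $g$, with $\gamma_s\le g\le\frac12$, such that

$$\operatorname{sgn}\partial_\eta G(\xi,\eta)=\operatorname{sgn}(\eta-g(\xi)),\qquad G(\xi,\eta)=\tfrac14(\eta-g(\xi))^2\quad\text{for }\eta\le g(\xi). \tag{17}$$

There are also a height $H_s\in(0,1]$ and a closed ball $Q_s$, lying in the interior of the floor at the start of the stage, such that

$$g=\gamma_s\ \text{ on }Q_s,\qquad G=\tfrac14(\eta-\gamma_s)^2\ \text{ on }Q_s\times[0,H_s]. \tag{18}$$

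Initially $G=\frac14(\eta-\gamma_1)^2$ and $H_1=1$. The initial basin is radial, has $C^r$ norm at most $\frac14$ on the cube, and has the ball of radius $\frac12$ as its floor. We let $Q_1$ be the concentric ball of radius $\frac14$, and $V$ the concentric open ball of radius $\frac34$. Each later modification can be made arbitrarily small in $C^r$, and we arrange that their norms sum to at most $\frac14$. All the functions (16) then belong to $\mathcal F_r$.

Two properties of these functions will be needed. By (17), a critical point satisfies $\eta=g(\xi)$, and $\nabla G=0$ there. On the boundary of $[-1,1]^{n-1}$ the basin is never modified, and $-\nabla\phi$ is a feasible descent direction. Hence

$$\text{if }(\xi,\eta)\text{ is critical, then }\xi\text{ lies in the floor.} \tag{19}$$

Furthermore, (17) gives $\partial_\eta G(\xi,0)=-g(\xi)/2$, so during stage $s$

$$\chi(\xi,0)\ge\tfrac12\gamma_s\quad\text{for all }\xi. \tag{20}$$

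We now describe stage $s$. Put

$$N_s=\lceil C(\gamma_s/4)^{-p}/\omega_s\rceil,\qquad M_s=\lceil N_s/\omega_s\rceil,$$

and $N_0=0$. The ball $Q_s$ contains $M_s$ disjoint closed balls, which we call *cells*, of radius

$$\sigma_s=c_s\gamma_s^{p/(n-1)},$$

where $c_s>0$ does not depend on $\gamma_s$. Because $p<p_*$,

$$\gamma_s\sigma_s^{1-r}=c_s^{1-r}\gamma_s^{1-p/p_*}\to0\quad\text{as }\gamma_s\to0. \tag{21}$$

The number $\gamma_s$ is chosen after $Q_s$ and $H_s$. We take it so small that $N_s>N_{s-1}$, that $\sigma_s\le H_s$, and that the quantity (21) is as small as required below. Since $r\ge2$ and $\sigma_s\le1$, this also makes $\gamma_s/\sigma_s$ small. Let $O_1,\dots,O_{M_s}$ be the open balls of radius $\sigma_s/2$ concentric with the cells.

For $k=N_{s-1}+1,\dots,N_s$, proceed as follows. The answers already specified determine the law $\pi$ of the component $\xi_k$ of $q_k$. Apply Lemma 8 with this law, the sets $O_i$, the current neighborhood $V$, and a small $\tau\le\omega_k$. Replace $V$ by an open neighborhood of the new floor that lies in the old floor and satisfies $\pi(V)<\omega_k$. Answer the query with the new function, and discard the event $\xi_k\in V$. All later modifications of $\phi$ will be supported in this $V$.

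Let $f_s$ be the function (16) after query $N_s$. Discard the event that the method, when run on the fixed function $f_s$ with the same seed, has $T_{\gamma_s/4}>N_s$. By (15) and Markov's inequality, its probability is at most $\omega_s$.

The cells are disjoint. For one of them, therefore, the probability that it contains one of $\xi_1,\dots,\xi_{N_s}$ is at most $N_s/M_s\le\omega_s$. Discard this event too. Let $a$ be the center of that cell, and let $O_i$ be its concentric half-size ball. Apply Lemma 8 once more, with $M=1$ and any $\pi$, to bring the floor inside $O_i$. Again replace $V$ by a neighborhood of the new floor that lies in the old one. Let $Q_{s+1}$ be a closed ball in the interior of the new floor, and put $H_{s+1}=\sigma_s/2$. Then choose $\gamma_{s+1}<\gamma_s/2$ as small as the next stage requires.

It remains to modify $G$. Fix once and for all a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Set

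$$\tilde g=g-(\gamma_s-\gamma_{s+1})\,\zeta\Big(\frac{\|\xi-a\|}{\sigma_s}\Big),\qquad \tilde G=G+\tfrac14\zeta\Big(\frac\eta{\sigma_s}\Big)\big[(\eta-\tilde g)^2-(\eta-g)^2\big].$$

The difference $\tilde G-G$ vanishes unless $\xi$ is in the chosen cell and $\eta\le\sigma_s$. There it equals

$$\tfrac14\zeta(\eta/\sigma_s)(\gamma_s-\tilde g)(2\eta-\gamma_s-\tilde g).$$

Since $\gamma_s\le\sigma_s$, this is $\gamma_s\sigma_s$ times a function of $((\xi-a)/\sigma_s,\eta/\sigma_s)$ whose $C^r$ norm is at most a constant $c=c(n,r)$. The derivatives of $\tilde G-G$ of order $l\le r$ are thus at most $c\gamma_s\sigma_s^{1-l}$. By (21), the modification is as small as we wish, whatever the value of $\gamma_{s+1}$.

Over the chosen cell, (18) gives $\tilde G=\frac14(\eta-\tilde g)^2$ for $\eta\le\sigma_s/2$, and $\tilde g\le\gamma_s<\sigma_s/2$. For $\sigma_s/2\le\eta\le\sigma_s$,

$$\partial_\eta\tilde G\ge\tfrac12(\sigma_s/2-\gamma_s)-c\gamma_s>0,$$

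because $\gamma_s/\sigma_s$ is small. Hence $\tilde G$ and $\tilde g$ satisfy (17) and (18) for stage $s+1$. This completes the construction.

The functions (16) converge in $C^r$ to some $f\in\mathcal F_r$. Since $\sigma_{s+1}\le\sigma_s/2$, the floors decrease to a single point $\xi_*$, which belongs to every $Q_s$. Any $\xi\ne\xi_*$ has a neighborhood over which only finitely many modifications take place. By (19), $f$ has no critical point with this component $\xi$.

Next let $\eta>0$, and take $s$ with $\sigma_s<\eta$. Then $\partial_\eta G(\xi_*,\eta)$ is positive during stage $s$, by (17) and (18), and is never changed afterwards. So $(\xi_*,\eta)$ is not critical. Since $f$ attains its minimum, its only critical point is $x_*=(\xi_*,0)$.

The discarded events have total probability at most $\omega$. Outside them, no modification changes an answer already given. The simulated run then coincides with the run on $f$, and its first $N_s$ queries and iterates coincide with those of the run on $f_s$. For every $s$, some iterate $x_k$ with $k\le N_s$ therefore has $\chi(x_k)\le\gamma_s/4$, for $f_s$ and for $f$ alike. By (20), this iterate has $\eta>0$, so it is not critical for $f$. Because $\gamma_s\to0$, there are infinitely many such iterates. The bound $\eta\ge0$ is inactive at each of them and active at $x_*$. $\square$

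*Proof of Theorem* 7(ii). List the proper closed faces of $X$ in order of nondecreasing dimension. For $s=1,2,\dots$, put $\varepsilon_s=2^{-s}$ and perform the following stage.

Query a grid on the boundary of $X$ whose mesh is a sufficiently small multiple of $\varepsilon_s^{1/(r-1)}$. This takes $O(\varepsilon_s^{-p_*})$ queries. Taylor expansion at the nearest grid point gives $\nabla f$ on the boundary with error at most $\varepsilon_s$. Since projection is nonexpansive, we obtain a function $\chi_s$ on the boundary with $|\chi_s-\chi|\le\varepsilon_s$.

Select the first listed face that contains a point with $\chi_s\le\varepsilon_s$, query such a point, and make it the iterate. If there is no such face, run gradient projection with step size $\nu$ until $\chi\le\varepsilon_s$, and make the final point the iterate. By (4), this takes $O(\varepsilon_s^{-2})$ queries. The iterate is changed only at the end of a stage.

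The iterate produced by stage $s$ has $\chi\le2\varepsilon_s$. Hence the method has exponent $\max[2,p_*]$, and all its limit points are critical.

A face that contains a critical point passes the test at every stage. A face that contains none fails it for all large $s$, because $\chi$ is continuous. If the boundary contains a critical point, the first face containing one is therefore selected at all late stages. The relative boundary of that face consists of earlier faces, so $\chi$ is bounded away from zero there. The late iterates and all limit points thus lie in the relative interior of one face, which is (1). If the boundary contains no critical point, the late iterates and all limit points lie in the interior of $X$, and (1) holds again. $\square$

## 6. Concluding remarks.

For compact definable problems, strict complementarity can be removed from the identification theorem at no cost in the order of the evaluation complexity. For the class $\mathcal F_r$ with $n>2r-1$, its removal forces the exponent up to $(n-1)/(r-1)$.

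These results have limits. Theorem 3 bounds the number of active set changes but not the time of the last one, and its constant may be very large. It requires the subproblems (3) and the projection in Step 3 to be solved, which is easy for bounds, supports, and ranks in the usual settings, but not for arbitrary sets $C_i$. Exact identification also need not speed up convergence when solutions are not isolated. For example, $(x_2-x_1^2)^2$ grows quadratically away from its minimizers in $x_2\ge0$, while its restriction to the face $x_2=0$ does not. Finally, Theorem 7(i) does not cover $C^\infty$ functions. Whether a method that avoids global search can identify the active set for all of them remains open.
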